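\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\usepackage{algorithm,algorithmic}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\argmin}{\mathop{\rm argmin}\limits}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}
\title{Weighted Huber Regression without a Condition Number,\\ and a Statistical Query Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
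\maketitle

\begin{abstract}
We study linear regression from $n$ samples, a sufficiently small fraction $\eps$ of which is replaced by an adversary. The covariates are $L$-subGaussian, and their covariance is unknown, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The dimension and the condition number are arbitrary. The noise is independent of the covariates with absolute moment at most $\sigma$, and the coefficient vector has norm at most $B$.

We give a polynomial-time estimator whose squared prediction error is, up to constants and an exponentially small remainder, at most the usual ridge rate plus $\eps\sigma^2+\sigma B\sqrt{\eps\lambda_k}+\eps B^2\lambda_k$, where $k=\sqrt n/\eps$ up to a logarithmic factor. Exponential time removes the terms containing $\lambda_k$. When $\eps\ge n^{-1/2}$ and $\eps\sigma^2\le B^2\lambda_k$, we show that statistical query algorithms with polynomially many queries cannot remove them. This holds for every spectrum, up to interlacing and a logarithmic factor in $k$.

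For noiseless data with $\lambda_j\le j^{-\alpha}$, $\alpha>1$, and a fixed small $\eps$, the error $n^{-\alpha}$ is therefore attainable, while our polynomial-time bound and the query lower bound are both $n^{-\alpha/2}$ up to logarithms.
\end{abstract}

\section{Introduction}
This paper concerns the contaminated linear model
\begin{align}
\label{model}
(X_i,y_i)=(x_i,\ x_i^\top\beta^*+\xi_i)\quad\text{for } i\in\mc I=\{1,\dots,n\}\setminus\mc O,
\end{align}
where $x_i\in\R^d$ are covariates with covariance $\Sigma$, $\beta^*$ is the coefficient vector and $\xi_i$ are noises. After looking at the whole clean sample, an adversary picks the set $\mc O$ of size $o=\eps n\ge1$ and the pairs $(X_i,y_i)$, $i\in\mc O$. We observe $(X_i,y_i)_{i=1}^n$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$, let $\lambda_j=0$ for $j>d$, and write $\|u\|_\Sigma^2=u^\top\Sigma u$.

Polynomial-time estimators for \eqref{model} with unknown $\Sigma$ are of two kinds. Those of \cite{KKM,DKS19,BP} use at least about $d^2$ samples. Those of \cite{CAT,PJL,JLST,SF,ABCS} can use fewer, but their guarantees deteriorate with the condition number $\lambda_1/\lambda_d$. Our starting point is the bound of Sasai and Fujisawa \cite{SF} for $L$-subGaussian covariates and $\E|\xi_i|\le\sigma$:
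\begin{align}
\label{eq:SF}
\|\hat\beta-\beta^*\|_2^2\lesssim\frac{\sigma^2}{\lambda_d}\cdot\frac{\lambda_1}{\lambda_d}\cdot\frac{r_\Sigma+\log(1/\delta)+o}{n},\qquad r_\Sigma=\frac{\mathrm{Tr}\,\Sigma}{\lambda_1}.
\end{align}
It replaces $d$ by the stable rank $r_\Sigma$, in order to benefit from decaying eigenvalues. But decay makes the condition number large, and $r_\Sigma\lambda_1/\lambda_d\ge d$ always holds. So \eqref{eq:SF} does not cover $d>n$, where ridge regression predicts well from clean data.

We ask which feature of the spectrum determines the cost of outliers when no condition number is available. The answer is one eigenvalue, whose index is about $\sqrt n/\eps$. Define
\begin{align*}
\mu_j&=\frac1n\sum_{l>j}\lambda_l,\qquad\qquad E_k=\sigma B\sqrt{\eps\lambda_k}+\eps B^2\lambda_k,\\
R_n&=\min_{0\le j\le cn}\Big\{\sigma^2\frac{j+\log(1/\delta)}{n}+\sigma B\sqrt{\mu_j}+B^2\mu_j\Big\},
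\end{align*}
where $c$ is a small constant depending on $L$. The following theorem summarizes Section \ref{sec:result}.

\begin{theorem}
\label{t:informal}
Let the covariates be i.i.d., centered and $L$-subGaussian. Let the noises be i.i.d., independent of the covariates, with $\E|\xi_i|\le\sigma$. Let $\|\beta^*\|_2\le B$ and $o+\log(1/\delta)\le cn$.
\begin{itemize}
\item[(i)] A polynomial-time estimator, given only $o$, $\sigma$ and $B$, satisfies
\begin{align}
\label{eq:informal}
\|\hat\beta-\beta^*\|_\Sigma^2\lesssim R_n+\eps\sigma^2+E_k,\qquad k\asymp\frac{\sqrt n}{\eps\sqrt{\log n}},
\end{align}
with probability at least $1-\delta$, apart from a remainder that decays geometrically in the number of iterations. The constants depend only on $L$.
\item[(ii)] An exponential-time variant satisfies the same bound without $E_k$.
\item[(iii)] Let $o\ge\sqrt n$ and $k\asymp\sqrt n\log n/\eps$, with a large enough constant. Any algorithm making $\mathrm{poly}(n)$ statistical queries at the accuracy of $n$ samples has squared prediction error $\gtrsim\min\{E_k,B^2\lambda_k\}$ on some Gaussian design whose eigenvalues interlace $(\lambda_j)$. This holds even if it may output a nonlinear predictor.
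\end{itemize}
\end{theorem}

\begin{remark}
$R_n$ is at most the familiar rate of ridge regression without outliers \cite{CDV}. Indeed, let $d_\lambda=\sum_l\lambda_l/(\lambda_l+\lambda)\le cn/2$. Taking $j=\#\{l:\lambda_l>\lambda\}$ gives $R_n\lesssim\lambda B^2+\sigma^2(d_\lambda+\log(1/\delta))/n$.
\end{remark}

For example, take $\lambda_j=j^{-\alpha}$ with $\alpha>1$, $B=1$ and no noise. This is a common model for power-law learning curves \cite{BDKLS}. By (ii), a small constant fraction of outliers leaves the rate $n^{-\alpha}$ intact. By (i) and (iii), the rate for efficient procedures is $n^{-\alpha/2}$ up to logarithms, in the sense of a polynomial-time upper bound and a statistical query lower bound.

When $d\ll n$, our estimator also improves \eqref{eq:SF} without a bound on $\|\beta^*\|_2$. The condition number disappears from the sampling error, and in the contamination term it is replaced by $1+\lambda_k/\lambda_d$.

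The closest earlier work is by Diakonikolas, Hopkins, Pensia and Tiegel \cite{DHPTb}. For each $\gamma>0$, they robustly approximate a $d$-dimensional covariance within a constant factor, from $\tilde O(\eps^2d^{2+2\gamma}+d^{1+\gamma})$ samples in time $n^{O(1/\gamma)}$. Such an approximation can precondition a regression problem \cite{ABCS}, but it needs $n>d$. We show that their threshold applies to the leading eigenspace alone. That space is unknown, need not be separated by a gap, and is never estimated by our algorithm. The remaining directions cost only $E_k$.

Several ideas in the proofs come from earlier work.
\begin{itemize}
\item Proposition \ref{p:cert} is a version of the certificate of \cite{DHPTb} with fixed degree and a logarithmic loss. Like theirs, it passes through a Schatten norm. Its transfer from Gaussian to subGaussian data follows \cite{DHPTa}.
\item Repeatedly shrinking an upper bound on a covariance appears in \cite{CDGW,KLSU}. Weighting by the covariates before Huber regression is the scheme of \cite{PJL,SF}.
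\item The lower bound uses the conditional moment matching of \cite{DKS19,ABCS}. The statistical query bound of \cite{ABCS} loses a factor $e^{O(1/\eps)}$ in the sample size. We avoid this loss, which is needed to locate the index $\sqrt n/\eps$.
\end{itemize}

Section \ref{sec:method} describes the estimator and Section \ref{sec:result} states the theorems. Section \ref{sec:key} lists the propositions behind them. Section \ref{sec:main} derives the theorems from these propositions, which are proved in Section \ref{sec:props}.

\section{Method}
\label{sec:method}
The estimator has two steps. Neither uses $L$ or any information on $\Sigma$.

\begin{algorithm}[H]
\caption{ITERATIVELY WEIGHTED HUBER REGRESSION}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\{y_i,X_i\}_{i=1}^n$, $o$, $\sigma>0$, a radius $B\in(0,\infty]$ and a number of iterations $T$
\ENSURE $\hat\beta$
\STATE $\hat w\leftarrow\text{ITERATE-WEIGHT}(\{X_i\}_{i=1}^n,o,T)$
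\STATE $\hat\beta\leftarrow\text{CONSTRAINED-HUBER-REGRESSION}(\{y_i,X_i,\hat w_i\}_{i=1}^n,\sigma,B)$
\end{algorithmic}
\end{algorithm}

\subsection{ITERATE-WEIGHT}
Define
\begin{align*}
\Delta=\Big\{w\in\R^n:\ \sum_iw_i=1,\ 0\le w_i\le\frac1{n-o}\Big\},\qquad S(w)=\sum_{i=1}^nw_iX_iX_i^\top .
\end{align*}
The weights of \cite{SF}, adapted from \cite{DM}, minimize $\|S(w)\|_\op$. They allow the outliers a second moment of order $\lambda_1$ in every direction, and this produces the condition number. We want $S(\hat w)\preceq C(\Sigma+\nu I)$ with a small $\nu$. So we require that no $o$ observations carry more than half of the previous second moment in any direction, up to a slack that we minimize.

To make this requirement tractable, let $\Omega=\{a\in\{0,1\}^n:\sum_ia_i=o\}$. For functions $F,F'$ from $\Omega$ to symmetric matrices, write $F\sqsubseteq F'$ if
\begin{align*}
F'(a)-F(a)=\sum_rp_r(a)p_r(a)^\top\quad\text{for all }a\in\Omega,
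\end{align*}
where the $p_r$ are finitely many vectors of polynomials of degree at most two. This implies $F(a)\preceq F'(a)$ for every $a\in\Omega$.

\begin{algorithm}[H]
\caption{ITERATE-WEIGHT}
\begin{algorithmic}[1]
\STATE $w^0\in\argmin_{w\in\Delta}\|S(w)\|_\op$
\FOR{$t=1,\dots,T$}
\STATE let $(w^t,s_t)$ minimize $s$ over $w\in\Delta$ and $s\ge0$, subject to \eqref{eq:constraint} below
\ENDFOR
\RETURN $\hat w=w^T$
\end{algorithmic}
\end{algorithm}
The constraint in round $t$ is
\begin{align}
\label{eq:constraint}
\sum_{i=1}^na_iw_iX_iX_i^\top\ \sqsubseteq\ \frac12S(w^{t-1})+sI .
\end{align}
The \emph{exhaustive variant} replaces $\sqsubseteq$ in \eqref{eq:constraint} by $\preceq$ for every $a\in\Omega$. It takes exponential time.

With $\sqsubseteq$, each round is a semidefinite program of polynomial size. To see this, let $\mathbf m(a)$ list an orthonormal basis of the polynomials of degree at most two, for the uniform measure on $\Omega$. Then $0\sqsubseteq F$ means that $F=(\mathbf m\otimes I)^\top\Theta(\mathbf m\otimes I)$ on $\Omega$ for some $\Theta\succeq0$. Two polynomials of degree at most four agree on $\Omega$ exactly when their averages against all monomials of degree at most four agree. These are polynomially many explicit linear equations. Moreover, $\mathrm{Tr}\,\Theta$ is the average of $\mathrm{Tr}\,F$, so the relation $\sqsubseteq$ is closed under limits and the minima are attained.

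\subsection{CONSTRAINED-HUBER-REGRESSION}
Let $H(t)=t^2/2$ for $|t|\le1$ and $H(t)=|t|-1/2$ otherwise. The rescaled loss $\ell(t)=4\sigma H(t/(4\sigma))$ is convex and $1$-Lipschitz. We take
\begin{align}
\label{eq:opt}
\hat\beta\in\argmin_{\|\beta\|_2\le B}\ \sum_{i=1}^n\hat w_i\,\ell(y_i-X_i^\top\beta).
\end{align}
Both steps can be carried out in the span of $X_1,\dots,X_n$. Once the Gram matrix is formed, Algorithm \ref{alg:main} thus consists of $T+2$ convex programs of size $\mathrm{poly}(n)$. As usual, we treat these programs as solved exactly.

\section{Result}
\label{sec:result}
\begin{definition}[$L$-subGaussian vector]
Let $\|Z\|_{\psi_2}=\inf\{\eta>0:\E\exp(Z^2/\eta^2)\le2\}$. A centered vector $x$ with covariance $\Sigma$ is $L$-subGaussian if $\|x^\top u\|_{\psi_2}\le L\|u\|_\Sigma$ for all $u$.
\end{definition}

\begin{assumption}
\label{a:1}
The $x_i$ are i.i.d., centered and $L$-subGaussian with covariance $\Sigma$. The $\xi_i$ are i.i.d., independent of the $x_i$, and $\E|\xi_i|\le\sigma$, where $\sigma>0$.
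\end{assumption}

The matrix $\Sigma$ may be singular, and $d$ may be arbitrarily large. In the upper bounds and their proofs, $c$, $c_1$ and $C$ are positive constants depending only on $L$. The constant $c_1$ is fixed in Proposition \ref{p:weight}, and the others may change from line to line.

\begin{theorem}
\label{t:upper}
Suppose that Assumption \ref{a:1} holds, let $0<\delta\le1/2$, and set
\begin{align*}
k_*=\Big\lceil\frac{c_1\sqrt n}{\eps\sqrt{\log n}}\Big\rceil,\qquad\lambda_*=\lambda_{k_*}+2^{-T}\lambda_1 .
\end{align*}
For the output of Algorithm \ref{alg:main}, each of the following holds with probability at least $1-\delta$.
\begin{itemize}
\item[(i)] Let $B<\infty$. Let $j\ge0$ be an integer with $\omega:=(j+o+\log(1/\delta))/n\le c$, and put $\rho^2=\mu_j+\eps\lambda_*$. Then
\begin{align*}
\|\hat\beta-\beta^*\|_\Sigma^2\le C\Big\{\min_{\|\beta\|_2\le B}\|\beta-\beta^*\|_\Sigma^2+\sigma^2\omega+\sigma B\rho+B^2\rho^2\Big\}.
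\end{align*}
\item[(ii)] Let $B=\infty$ and $\lambda_d>0$. If $\omega':=(d+\log(1/\delta))/n+\eps(1+\lambda_*/\lambda_d)\le c$, then
\begin{align*}
\|\hat\beta-\beta^*\|_\Sigma^2\le C\sigma^2\omega'.
\end{align*}
\end{itemize}
For the exhaustive variant, (i) and (ii) hold with $\lambda_*=2^{-T}\lambda_1$.
\end{theorem}

The lower bound is in the statistical query model of \cite{FGRVX}.

\begin{definition}[Statistical query algorithm]
Given a measurable $\varphi:\R^d\times\R\to[0,1]$ with mean $p$ under the data distribution, a $\mathrm{VSTAT}(n)$ oracle returns some number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$. An \emph{$(N,n)$-algorithm} makes at most $N$ such queries, adaptively and possibly at random, and outputs a measurable $f:\R^d\to\R$.

Let $P_{\Sigma,\beta^*}$ be the law of $(x,x^\top\beta^*+\xi)$, with independent $x\sim\mc N(0,\Sigma)$ and $\xi\sim\mc N(0,\sigma^2)$. The algorithm \emph{incurs error $e$ on $(\Sigma,\beta^*)$} if, for some law $P'$ and some valid oracle for $(1-\eps)P_{\Sigma,\beta^*}+\eps P'$, its output satisfies $\E_{x\sim\mc N(0,\Sigma)}(f(x)-x^\top\beta^*)^2\ge e$ with probability at least $4/5$.
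\end{definition}

\begin{theorem}
\label{t:lower}
There are absolute constants $C_0,c_0>0$ with the following property. Let $n^{-1/2}\le\eps\le1/2$, $N\ge n$, $\sigma\ge0$ and
\begin{align*}
k=\lceil C_0\sqrt n\,(\log N)/\eps\rceil\le d .
\end{align*}
Fix any numbers $\lambda_1\ge\dots\ge\lambda_d>0$, with $\lambda_{d+1}=0$. Call $\Sigma$ admissible if its $j$th largest eigenvalue lies in $[\lambda_{j+1},\lambda_j]$ for every $j$.
\begin{itemize}
\item[(i)] For every $B>0$, every $(N,n)$-algorithm incurs error $c_0\min\{E_k,B^2\lambda_k\}$ on some $(\Sigma,\beta^*)$ with $\Sigma$ admissible and $\|\beta^*\|_2\le B$.
\item[(ii)] If $\lambda_k\ge2\lambda_d$ and $\sigma>0$, every $(N,n)$-algorithm incurs error $c_0\sigma^2\eps\lambda_k/\lambda_d$ on some $(\Sigma,\beta^*)$ with $\Sigma$ admissible and $\Sigma\succeq\lambda_dI$.
\end{itemize}
\end{theorem}

\begin{remark}
\label{r:match}
If $\eps\sigma^2\le B^2\lambda_k$, then $\eps\sigma^2\le E_k\le2B^2\lambda_k$. In this range, Theorem \ref{t:lower}(i) matches every term of \eqref{eq:informal} that involves $\eps$, up to a factor $O(\log N\sqrt{\log n})$ in the index. For larger noise, we do not claim that the term $\eps\sigma^2$, which corresponds to the term $o/n$ in \eqref{eq:SF}, is optimal. For $o\le\sqrt{n/\log n}$, the proof of Theorem \ref{t:upper} shows that $\lambda_{k_*}$ can be dropped. Theorem \ref{t:lower} is unconditional in its model. For general polynomial-time algorithms, it is evidence of hardness and not a proof.
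\end{remark}

\begin{corollary}
\label{c:power}
Let $\alpha>1$, $\lambda_j\le j^{-\alpha}$ for all $j$, and $\|\beta^*\|_2\le B=1$. Let Assumption \ref{a:1} hold with $\sigma=n^{-\alpha/2}$, which includes noiseless data. Let $o+\log(1/\delta)\le cn/2$ and $T=\lceil\alpha\log_2n\rceil$. With probability at least $1-\delta$, and with constants depending on $L$ and $\alpha$,
\begin{align*}
\|\hat\beta-\beta^*\|_\Sigma^2\lesssim
\begin{cases}
n^{-\alpha}&\text{for the exhaustive variant},\\
n^{-\alpha}+\eps^{1+\alpha}(n/\log n)^{-\alpha/2}&\text{for Algorithm \ref{alg:main}}.
\end{cases}
\end{align*}
If $\eps$, $N$ and $d$ are as in Theorem \ref{t:lower}, every $(N,n)$-algorithm incurs error $\gtrsim\eps^{1+\alpha}(n\log^2N)^{-\alpha/2}$ on some noiseless Gaussian instance with $\lambda_j\le j^{-\alpha}$ and $\|\beta^*\|_2\le1$.
\end{corollary}

\section{Key propositions}
\label{sec:key}
The first proposition is deterministic, and the next three verify its conditions. The last one gives the lower bounds. Fix $\beta^\circ$ with $\|\beta^\circ\|_2\le B$, and put
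\begin{align*}
u^\circ=\beta^\circ-\beta^*,\qquad f_i(u)=\ell\big(\xi_i-x_i^\top(u^\circ+u)\big)-\ell\big(\xi_i-x_i^\top u^\circ\big),\qquad\Sigma_n=\frac1n\sum_{i=1}^nx_ix_i^\top .
\end{align*}
These quantities involve only the clean sample.

\begin{proposition}
\label{p:det}
Let $\eps\le1/2$, $\hat w\in\Delta$ and $r,b_1,b_2>0$. Suppose that every $u$ with $\|u\|_\Sigma=r$ and $\|u\|_2\le2B$ satisfies
\begin{align*}
\frac1n\sum_{i=1}^nf_i(u)\ge b_1,\qquad u^\top\Sigma_nu\le b_2^2,\qquad u^\top S(\hat w)u\le b_2^2 .
\end{align*}
If $b_1>4\sqrt\eps\,b_2$, then every solution of \eqref{eq:opt} satisfies $\|\hat\beta-\beta^\circ\|_\Sigma<r$.
\end{proposition}

\begin{proposition}
\label{p:emp}
Suppose that Assumption \ref{a:1} holds. Fix $R>0$, an integer $j\ge0$ and $r>0$ with $r\ge C\|u^\circ\|_\Sigma$. With probability at least $1-\delta/2$, every $u$ with $\|u\|_\Sigma=r$ and $\|u\|_2\le R$ satisfies
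\begin{align*}
\frac1n\sum_{i=1}^nf_i(u)\ge c\min\Big\{\frac{r^2}\sigma,r\Big\}-C\Big(r\sqrt{\frac{j+\log(1/\delta)}n}+R\sqrt{\mu_j}\Big).
\end{align*}
\end{proposition}

For a matrix $M$ with rows $M_1^\top,\dots,M_n^\top$, define
\begin{align*}
\|M\|_\Omega^2=\min\Big\{t:\ \sum_ia_iM_iM_i^\top\sqsubseteq tI\Big\}.
\end{align*}

\begin{proposition}
\label{p:cert}
The function $\|\cdot\|_\Omega$ is a seminorm, and $\|M\|_\Omega\le\|M\|_\op$. If $\mc G$ is an $n\times k$ standard Gaussian matrix with $n\ge3$ and $\log n\le k\le n$, then, for an absolute constant $C$,
\begin{align*}
\frac1n\E\|\mc G\|_\Omega^2\le C\Big\{\frac kn+\sqrt\eps+\Big(\frac{\eps^2k^2\log n}n\Big)^{1/4}\Big\}.
\end{align*}
\end{proposition}

\begin{proposition}
\label{p:weight}
Suppose that Assumption \ref{a:1} holds, that $\eps\le c_1$, and that the integer $k$ satisfies
\begin{align}
\label{eq:k}
\log n\le k\le c_1n,\qquad k\le\frac{c_1\sqrt n}{\eps\sqrt{\log n}} .
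\end{align}
Put $\nu=\lambda_{k+1}+\mu_k+2^{-T}\lambda_1$. With probability at least $1-6e^{-cn}$, whatever the adversary does,
\begin{align*}
\Sigma_n\preceq C(\Sigma+\nu I)\qquad\text{and}\qquad S(\hat w)\preceq C(\Sigma+\nu I).
\end{align*}
For the exhaustive variant, the last condition in \eqref{eq:k} is not needed.
\end{proposition}

\begin{proposition}
\label{p:sq}
In the setting of Theorem \ref{t:lower}, let $\kappa\ge2$ and $\tau>0$ satisfy
\begin{align}
\label{eq:snr}
\frac{\tau^2}{\tau^2+\sigma^2}\le\frac{\kappa\eps}{20}.
\end{align}
Then every $(N,n)$-algorithm incurs error $\tau^2/49$ on some $(\Sigma,\beta^*)$ such that $\Sigma$ is admissible, $\Sigma\succeq\min\{\lambda_d,\lambda_k/\kappa\}I$ and $\|\beta^*\|_2^2\le\kappa\tau^2/\lambda_k$.
\end{proposition}

\section{Proofs of the main theorems}
\label{sec:main}
\begin{proof}[Proof of Theorem \ref{t:upper}]
In case (ii), set $j=d$. Take $k=\min\{k_*-1,\lfloor c_1n\rfloor\}$, or $k=\lfloor c_1n\rfloor$ for the exhaustive variant. Since $1\le o\le cn$, a small $c$ forces $n$ to be large. Hence Proposition \ref{p:weight} applies, its failure probability is at most $\delta/2$, and $j\le c_1n/2$.

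We have $\mu_k\le\lambda_{k+1}+\mu_j$ because $j\le n$. If $k=k_*-1$, then $\lambda_{k+1}=\lambda_{k_*}$. If $k=\lfloor c_1n\rfloor$, then $\lambda_{k+1}\le n\mu_j/(k+1-j)\le2\mu_j/c_1$. In all cases,
\begin{align*}
\eps\nu\le C(\mu_j+\eps\lambda_*)=C\rho^2 .
\end{align*}
Let $R$ bound $\|u\|_2$ for the vectors $u$ in Proposition \ref{p:det}. By Proposition \ref{p:weight}, we may take $b_2=C(r+R\sqrt\nu)$. We take $b_1$ from Proposition \ref{p:emp}. Then $\|\hat\beta-\beta^\circ\|_\Sigma<r$ with probability at least $1-\delta$, provided that
\begin{align}
\label{eq:fixed}
r\ge C\|u^\circ\|_\Sigma\qquad\text{and}\qquad\min\{r^2/\sigma,r\}>C(r\sqrt\omega+R\rho).
\end{align}

For (i), let $\beta^\circ$ minimize $\|\beta-\beta^*\|_\Sigma$ over the ball, and let $R=2B$. Since $\omega\le c$, condition \eqref{eq:fixed} holds when $r$ is a large constant multiple of $\|u^\circ\|_\Sigma+\sigma\sqrt\omega+\sqrt{\sigma B\rho}+B\rho$. The triangle inequality finishes this case.

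For (ii), let $\beta^\circ=\beta^*$ and $R=r/\sqrt{\lambda_d}$. As $\mu_d=0$, we have $r\sqrt\omega+R\rho\le2r\sqrt{\omega'}$. Since $\omega'\le c$, condition \eqref{eq:fixed} holds when $r$ is a large constant multiple of $\sigma\sqrt{\omega'}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
For (i), put $e=\eps B^2\lambda_k$ and choose
\begin{align*}
\tau^2=\frac1{20}\min\big\{B^2\lambda_k,\ \max(e,\sigma\sqrt e)\big\},\qquad\kappa=\frac{B^2\lambda_k}{\tau^2}\ge20 .
\end{align*}
Condition \eqref{eq:snr} becomes $\tau^4/(\tau^2+\sigma^2)\le e/20$. This holds if $\tau^2\le e/20$, and also if $\tau^2\le\sigma\sqrt e/20$. Proposition \ref{p:sq} now gives (i). For (ii), apply it with $\kappa=\lambda_k/\lambda_d$ and $\tau^2=\sigma^2\kappa\eps/20$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:power}]
Use Theorem \ref{t:upper}(i) with $j=\lfloor cn/2\rfloor$. Then $\mu_j\lesssim n^{-\alpha}$, $2^{-T}\lambda_1\le n^{-\alpha}$, $\lambda_{k_*}\le k_*^{-\alpha}$ and $\sigma\rho\le\sigma^2+\rho^2$. The lower bound is Theorem \ref{t:lower}(i) with $\lambda_j=j^{-\alpha}$, $B=1$ and zero noise.
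\end{proof}

\section{Proofs of Propositions \ref{p:det}--\ref{p:sq}}
\label{sec:props}
\subsection{Proof of Proposition \ref{p:det}}
Let $\mc J$ be the objective in \eqref{eq:opt}, and suppose that $\|\hat\beta-\beta^\circ\|_\Sigma\ge r$. By convexity, some point $\beta^\circ+u$ on the segment from $\beta^\circ$ to $\hat\beta$ satisfies $\|u\|_\Sigma=r$, $\|u\|_2\le2B$ and $\mc J(\beta^\circ+u)\le\mc J(\beta^\circ)$.

Put $e_i=\hat w_i1\{i\in\mc I\}-1/n$. Since $\hat w_i\le(1+2\eps)/n$ and $\sum_{\mc O}\hat w_i\le2\eps$,
\begin{align*}
\sum_{i=1}^ne_i^2=\sum_{\mc I}\hat w_i^2-\frac2n\sum_{\mc I}\hat w_i+\frac1n\le\frac{(1+2\eps)-2(1-2\eps)+1}n=\frac{6\eps}n .
\end{align*}
The Lipschitz property of $\ell$ and the Cauchy--Schwarz inequality give
\begin{align*}
\mc J(\beta^\circ+u)-\mc J(\beta^\circ)&\ge\frac1n\sum_{i=1}^nf_i(u)-\sum_{i=1}^n|e_i||x_i^\top u|-\sum_{\mc O}\hat w_i|X_i^\top u|\\
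&\ge b_1-(\sqrt6+\sqrt2)\sqrt\eps\,b_2>0 .
\end{align*}
This is a contradiction. \qed

\subsection{Proofs of Propositions \ref{p:emp}, \ref{p:cert} and \ref{p:weight}}
\subsubsection{Some tools}
\begin{theorem}[Talagrand's comparison inequality; Exercise 8.6.5 of \cite{Ver}]
\label{t:tal}
Let $0\in U\subset\R^p$. Let $(V_u)_{u\in U}$ be a continuous process with $V_0=0$ and $\|V_u-V_{u'}\|_{\psi_2}\le b\|u-u'\|_2$. Let $g$ be standard Gaussian. With probability at least $1-2e^{-t}$,
\begin{align*}
\sup_U|V_u|\le Cb\Big(\E\sup_Ug^\top u+\sqrt t\,\sup_U\|u\|_2\Big).
\end{align*}
\end{theorem}

A seminorm $\|\cdot\|_\diamond\le\|\cdot\|_\op$ on matrices is a supremum of linear functionals of Frobenius norm at most one. Suppose that $M$ has independent centered rows with $\|M_i^\top u\|_{\psi_2}\le L\|u\|_\Xi$. Then Theorem \ref{t:tal} gives
\begin{align}
\label{eq:transfer}
\|M\|_\diamond\le CL\Big(\E\|\mc G\,\Xi^{1/2}\|_\diamond+\sqrt{t\|\Xi\|_\op}\Big)
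\end{align}
with probability at least $1-2e^{-t}$, where $\mc G$ is a standard Gaussian matrix. We also use Gaussian concentration for Lipschitz functions, and the Chevet--Gordon inequality
\begin{align}
\label{eq:chevet}
\E\|A\mc GA'\|_\op\le\|A\|_\Fr\|A'\|_\op+\|A\|_\op\|A'\|_\Fr .
\end{align}

\begin{theorem}[Consequence of Theorem 5.1 of \cite{Tro}]
\label{t:chernoff}
For independent positive semidefinite $p\times p$ random matrices $V_i$,
\begin{align*}
\E\Big\|\sum_iV_i\Big\|_\op\le2\Big\|\sum_i\E V_i\Big\|_\op+C\log(2p)\,\E\max_i\|V_i\|_\op .
\end{align*}
\end{theorem}

The relation $\sqsubseteq$ is transitive. It is preserved by sums, by nonnegative multiples and by $F\mapsto AFA^\top$ for a constant matrix $A$. It agrees with $\preceq$ on constant matrices, and a relation between scalars may be multiplied by $I$. We need four more rules.

\begin{lemma}
\label{l:rules}
Let $Y$ be a square matrix and $p$ a vector, both with polynomial entries of degree at most two. Let $A$ and $V\succeq0$ be constant matrices, and let $t>0$. Then:
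\begin{itemize}
\item[(a)] $0\sqsubseteq a_iV\sqsubseteq V$ and $0\sqsubseteq a_ia_j$;
\item[(b)] $Y+Y^\top\sqsubseteq tI+YY^\top/t$;
\item[(c)] $YY^\top\sqsubseteq\|Y\|_\Fr^2I$;
\item[(d)] $p^\top Ap\sqsubseteq\|A\|_\op\|p\|_2^2$.
\end{itemize}
\end{lemma}
\begin{proof}
On $\Omega$, each of $a_i$, $1-a_i$ and $a_ia_j$ equals its square, which gives (a). For (b), expand $(tI-Y)(tI-Y)^\top$. For (c), apply to each column of $Y$ the identity
\begin{align*}
\|p\|_2^2I-pp^\top=\sum_{l<m}(p_l\mathbf e_m-p_m\mathbf e_l)(p_l\mathbf e_m-p_m\mathbf e_l)^\top,
\end{align*}
where $(\mathbf e_l)$ is the standard basis. For (d), factor $\|A\|_\op I-(A+A^\top)/2\succeq0$.
\end{proof}

\subsubsection{Proof of Proposition \ref{p:emp}}
Let $\phi(r)=\min\{r^2/\sigma,r\}$ and $D(\xi,z)=\ell(\xi-z)-\ell(\xi)+z\ell'(\xi)$. The function $\ell''$ equals $1/(4\sigma)$ on $(-4\sigma,4\sigma)$ and vanishes outside. Hence $0\le D(\xi,z)\le2\phi(|z|)$, and $D(\xi,z)\ge\phi(|z|)/8$ when $|\xi|\le2\sigma$. By Markov's inequality, $|\xi_1|\le2\sigma$ has probability at least $1/2$. By the Paley--Zygmund inequality, $|x_1^\top u|\ge\|u\|_\Sigma/2$ has probability at least $c$.

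Independence and $\E x_1=0$ show that $\mc L(u):=\E[\ell(\xi_1-x_1^\top u)-\ell(\xi_1)]$ equals $\E D(\xi_1,x_1^\top u)$. Therefore
\begin{align*}
c\,\phi(\|u\|_\Sigma)\le\mc L(u)\le2\phi(\|u\|_\Sigma).
\end{align*}
The ratio $\phi(r)/r$ is nondecreasing. So for $\|u\|_\Sigma=r\ge C\|u^\circ\|_\Sigma$,
\begin{align*}
\E f_1(u)=\mc L(u^\circ+u)-\mc L(u^\circ)\ge c\,\phi(r/2)-2\frac{\|u^\circ\|_\Sigma}r\phi(r)\ge\frac c8\,\phi(r).
\end{align*}

Since $|f_i(u)-f_i(u')|\le|x_i^\top(u-u')|$, the process $n^{-1}\sum_i(f_i(u)-\E f_i(u))$ has increments with $\psi_2$-norm at most $C\|u-u'\|_\Sigma/\sqrt n$. Consider the set $\{\Sigma^{1/2}u:\|u\|_\Sigma\le r,\ \|u\|_2\le R\}$. Its radius is at most $r$. Separating the first $j$ eigendirections from the others shows that its Gaussian width is at most $r\sqrt j+R\sqrt{n\mu_j}$. Theorem \ref{t:tal} with $t=\log(4/\delta)$ completes the proof. \qed

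\subsubsection{Proof of Proposition \ref{p:cert}}
For symmetric matrices $V_1,\dots,V_n$, let $\Lambda((V_i))=\min\{t:\sum_ia_iV_i\sqsubseteq tI\}$. This function is finite, convex and positively homogeneous. By Lemma \ref{l:rules}(a), it is nondecreasing in each $V_i$. Since $z\mapsto zz^\top$ is convex for the order $\preceq$, the function $\|M\|_\Omega^2=\Lambda((M_iM_i^\top))$ is convex. Thus $\|\cdot\|_\Omega$ is absolutely homogeneous with a convex unit ball, so it is a seminorm. Lemma \ref{l:rules}(a) also gives $\|M\|_\Omega\le\|M\|_\op$.

\paragraph{Step 1: decoupling.}
Put $\bar\Lambda=\E\|\mc G\|_\Omega^2<\infty$. Let $g_i,h_i$ be independent standard Gaussian vectors in $\R^k$, and let $\mc G$ have rows $g_i^\top$. The matrices $g_ig_i^\top-h_ih_i^\top$ and $g_ih_i^\top+h_ig_i^\top$ have the same law, by the rotation $(g,h)\mapsto(g+h,g-h)/\sqrt2$. Since $\sum_ia_i=o$, Jensen's inequality gives
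\begin{align}
\label{eq:dec}
\bar\Lambda=o+\E\Lambda\big((g_ig_i^\top-I)\big)\le o+\E\Lambda\big((g_ih_i^\top+h_ig_i^\top)\big).
\end{align}
Let $G_{ij}=g_i^\top g_j$ and $K_{ij}=h_i^\top h_j$ for $i\ne j$, and let $G_{ii}=K_{ii}=0$. For $Y=\sum_ia_ig_ih_i^\top$, we have on $\Omega$
\begin{align*}
YY^\top=\sum_ia_i\|h_i\|_2^2\,g_ig_i^\top+Q,\qquad Q=\sum_{i,j}a_ia_jK_{ij}\,g_ig_j^\top .
\end{align*}
Suppose that $\|Q\|_\Fr^2\sqsubseteq q^2$ for a random number $q>0$ not depending on $a$. Lemma \ref{l:rules}(b) and (c) then give $Q\sqsubseteq qI$. Hence $YY^\top\sqsubseteq t^2I$ with $t^2=\max_i\|h_i\|_2^2\,\|\mc G\|_\Omega^2+q$, and (b) gives $Y+Y^\top\sqsubseteq2tI$.

As $k\ge\log n$, we have $\E\max_i\|h_i\|_2^2\le Ck$. By independence and \eqref{eq:dec}, $\bar\Lambda\le o+2(Ck\bar\Lambda+\E q)^{1/2}$. Solving for $\bar\Lambda$,
\begin{align}
\label{eq:self}
\bar\Lambda\le C\big(o+k+\sqrt{\E q}\big).
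\end{align}

\paragraph{Step 2: choice of $q$.}
Let $\Gamma\ge1$ be the smallest number such that the following bounds hold for all $j,j'$, together with those obtained by exchanging $(g,G)$ and $(h,K)$:
\begin{gather*}
\|g_j\|_2^2\le\Gamma k,\qquad\|G\|_\op\le\Gamma n,\qquad K_{jj'}^2\le\Gamma k\log n,\\
\sum_iK_{ij}^2G_{ij'}^2\le\Gamma nk^2,\qquad\Big\|\sum_iK_{ij}^2\,g_ig_i^\top\Big\|_\op\le\Gamma k(n+k\log n).
\end{gather*}
We claim that $\E\Gamma^3\le C$. The first two bounds are standard for $\log n\le k\le n$. The vector $(K_{ij})_{i\ne j}/\|h_j\|_2$ is standard Gaussian, so its $\ell_\infty$, $\ell_4$ and $\ell_2$ norms have means $O(\sqrt{\log n})$, $O(n^{1/4})$ and $O(\sqrt n)$. By concentration, the maxima of these norms over $j$ have the same orders in every fixed moment. The same holds for $G$. This handles the third bound and, by Cauchy--Schwarz, the fourth. For the fifth, condition on the $h_i$ and write $\eta=(K_{ij})_i$. By \eqref{eq:chevet}, $\|\mathrm{diag}(\eta)\mc G\|_\op$ has mean at most $\|\eta\|_2+\sqrt k\|\eta\|_\infty$, and it is $\|\eta\|_\infty$-Lipschitz in $\mc G$. Concentration and a union bound over $j$ prove the claim.

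Now expand
\begin{align*}
\|Q\|_\Fr^2=\sum_{i,j,i',j'}a_ia_ja_{i'}a_{j'}\,K_{ij}\,(g_j^\top g_{i'})\,K_{i'j'}\,(g_{j'}^\top g_i).
\end{align*}
Only terms with $i\ne j$ and $i'\ne j'$ contribute. We group them by their coinciding indices, and use Lemma \ref{l:rules}(a), (d) and $\sum_{i,j}a_ia_j=o^2$.
\begin{itemize}
\item The terms with $j=i'$ and $j'=i$ sum to
\begin{align*}
\sum_{i,j}a_ia_jK_{ij}^2\|g_i\|_2^2\|g_j\|_2^2\ \sqsubseteq\ \Gamma^3o^2k^3\log n .
\end{align*}
\item Let $p_j=(a_ia_jK_{ij})_i$. The terms with exactly one of these two coincidences sum to
\begin{align*}
2\sum_j\|g_j\|_2^2\,p_j^\top Gp_j\ \sqsubseteq\ 2\Gamma^3o^2nk^2\log n .
\end{align*}
\item In the remaining terms, $\{i,i'\}$ and $\{j,j'\}$ are disjoint. Those with $i=i'$ or $j=j'$ sum to
\begin{align*}
2\sum_i\Big(\sum_ja_ia_jK_{ij}G_{ij}\Big)^2-\sum_{i,j}a_ia_jK_{ij}^2G_{ij}^2\ \sqsubseteq\ 2\Gamma o^2nk^2 .
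\end{align*}
Here (d) is applied, for each $i$, to the vector $(a_ia_j)_j$ and a matrix of rank one.
\item Define the $n^2\times n^2$ matrix $\mc A$ by $\mc A_{(i,i'),(j,j')}=K_{ij}G_{ji'}K_{i'j'}G_{j'i}$ for four distinct indices, and by zero otherwise. The terms with four distinct indices sum to $(a\otimes a)^\top\mc A(a\otimes a)\sqsubseteq o^2\|\mc A\|_\op$.
\end{itemize}
Since $k\le n$, we may take
\begin{align}
\label{eq:q}
q^2=o^2\big(5\Gamma^3nk^2\log n+\|\mc A\|_\op\big).
\end{align}

\paragraph{Step 3: the norm of $\mc A$.}
Assign each index independently and uniformly to one of four classes $I_1,\dots,I_4$. Let $\mc A'$ keep the entries of $\mc A$ with row in $I_1\times I_2$ and column in $I_3\times I_4$. Then $\mc A$ is $4^4$ times the average of $\mc A'$. So it suffices to bound $\E\|\mc A'\|_\op$ for a fixed partition.

Put $z_i=g_i\otimes h_i$, so that $\E z_iz_i^\top=I$. For $s=1,2$, let $Z_s$ have rows $z_i^\top$, $i\in I_s$. Let $\Pi$ exchange the first and third factors of $(\R^k)^{\otimes4}$. Column $(j,j')$ of $\mc A'$ is
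\begin{align*}
\chi_{jj'}=\mc R(z_j\otimes z_{j'}),\qquad\mc R=(Z_1\otimes Z_2)\Pi .
\end{align*}
The matrix $\mc R$ and the families $(z_j)_{j\in I_3}$ and $(z_{j'})_{j'\in I_4}$ are independent. Apply Theorem \ref{t:chernoff} to the sum over $j$ in $\mc A'\mc A'^\top=\sum_{j,j'}\chi_{jj'}\chi_{jj'}^\top$, with everything else fixed:
\begin{align*}
\E\|\mc A'\|_\op^2\le2n\,\E\Big\|\sum_{j'}\mc R(I\otimes z_{j'}z_{j'}^\top)\mc R^\top\Big\|_\op+C\log n\ \E\Big\|\sum_{j'}\bigoplus_j\chi_{jj'}\chi_{jj'}^\top\Big\|_\op .
\end{align*}
The direct sum expresses the maximum over $j$ as an operator norm in dimension at most $n^3$. Apply the theorem again, to both sums over $j'$:
\begin{align*}
\E\|\mc A'\|_\op^2\le C\,\E\Big[&n^2\|\mc R\|_\op^2+n\log n\,\Big(\max_j\|\mc R(z_j\otimes I)\|_\op^2+\max_{j'}\|\mc R(I\otimes z_{j'})\|_\op^2\Big)\\
&+\log^2n\,\max_{j,j'}\|\chi_{jj'}\|_2^2\Big].
\end{align*}

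We bound the terms in turn. Theorem \ref{t:chernoff} gives $\E\|Z_s\|_\op^2\le C(n+k^2\log n)$, so $\E\|\mc R\|_\op^2\le C(n+k^2\log n)^2$. Next, $\mc R(z_j\otimes I)$ is the tensor product of the matrix with rows $K_{ij}g_i^\top$, $i\in I_1$, and the matrix with rows $G_{i'j}h_{i'}^\top$, $i'\in I_2$. Its squared norm is thus at most $\Gamma^2k^2(n+k\log n)^2$. By symmetry, the same bound holds for $\mc R(I\otimes z_{j'})$. Finally,
\begin{align*}
\|\chi_{jj'}\|_2^2=\sum_{i\in I_1}K_{ij}^2G_{ij'}^2\ \sum_{i'\in I_2}K_{i'j'}^2G_{i'j}^2\le\Gamma^2n^2k^4 .
\end{align*}
After taking expectations, each contribution is at most $Cn^2(n+k^2\log n)^2$. Therefore $\E\|\mc A\|_\op\le Cn(n+k^2\log n)$.

By \eqref{eq:q}, $\sqrt{\E q}\le C\{\sqrt{on}+(o^2nk^2\log n)^{1/4}\}$. Insert this in \eqref{eq:self} and divide by $n$. \qed

\subsubsection{Proof of Proposition \ref{p:weight}}
Let $k'=\min\{k,\mathrm{rank}\,\Sigma\}$. Write $x_i=x_i'+x_i''$, where $x_i'$ is the projection on the first $k'$ eigenvectors of $\Sigma$. Then $x_i'=Vz_i$, where $z_i\in\R^{k'}$ is isotropic and $L$-subGaussian, and $\Sigma':=VV^\top\preceq\Sigma$. Put $\zeta=\|n^{-1}\sum_ix_i''x_i''^\top\|_\op$.

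If $c_1$ is small enough, each of the following events has probability at least $1-2e^{-cn}$:
\begin{align}
\label{eq:events}
\frac12I\preceq\frac1n\sum_iz_iz_i^\top\preceq\frac32I,\qquad\zeta\le C(\lambda_{k+1}+\mu_k),\qquad\frac1n\sum_ia_iz_iz_i^\top\sqsubseteq\frac1{80}I .
\end{align}
The first is Theorem 4.6.1 of \cite{Ver}: the deviation from $I$ is at most $C\sqrt{(k+t)/n}$ with probability $1-2e^{-t}$ when $k+t\le n$. The second follows from \eqref{eq:transfer} and \eqref{eq:chevet}. For the third, pad $z_i$ with zeros to dimension $k$ and apply \eqref{eq:transfer} to $\|\cdot\|_\Omega$, with $\Xi=I$ and $t=cn$. By Proposition \ref{p:cert} and \eqref{eq:k}, $\E\|\mc G\|_\Omega^2\le C\sqrt{c_1}\,n$.

For the exhaustive variant, read $\sqsubseteq$ as $\preceq$ on all of $\Omega$ throughout this proof. The seminorm is then the largest operator norm of a submatrix with $o$ rows. By \eqref{eq:chevet} and concentration, its Gaussian mean is at most $\sqrt o+\sqrt k+\sqrt{2o\log(en/o)}$. This is small enough without the last condition in \eqref{eq:k}.

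From now on we assume \eqref{eq:events}. It gives $\Sigma_n\preceq3\Sigma'+2\zeta I$, which is the first claim.

\paragraph{Every weight vector retains the leading part.}
Let $w\in\Delta$, and let $m$ indices have $w_i<1/(2n)$. Then $1\le m/(2n)+(n-m)/(n-o)$, so $m\le2o$, as in Lemma 2.1 of \cite{SF}. These indices and $\mc O$ are covered by three sets of size $o$. By \eqref{eq:events},
\begin{align*}
\sum_{\mc I}w_iz_iz_i^\top\succeq\frac12\Big(\frac12-\frac3{80}\Big)I\succeq\frac15I .
\end{align*}
We have $x_ix_i^\top\succeq\frac12x_i'x_i'^\top-x_i''x_i''^\top$ and $w_i\le2/n$. Hence
\begin{align}
\label{eq:lowerS}
S(w)\succeq\frac1{10}\Sigma'-2\zeta I\qquad\text{for every }w\in\Delta .
\end{align}

\paragraph{The slack is small in every round.}
Let $w_i^\circ=1\{i\in\mc I\}/(n-o)$, so that $w^\circ\in\Delta$. For every $i$, we have $w_i^\circ X_iX_i^\top\preceq\frac4n(x_i'x_i'^\top+x_i''x_i''^\top)$. Lemma \ref{l:rules}(a), \eqref{eq:events} and \eqref{eq:lowerS} give
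\begin{align*}
\sum_ia_iw_i^\circ X_iX_i^\top\ \sqsubseteq\ \frac1{20}\Sigma'+4\zeta I\ \preceq\ \frac12S(w^{t-1})+5\zeta I .
\end{align*}
Thus $(w^\circ,5\zeta)$ is feasible in round $t$, and $s_t\le5\zeta$.

\paragraph{The contribution of the outliers contracts.}
Evaluate \eqref{eq:constraint} at the indicator vector of $\mc O$. The indices in $\mc I$ contribute at most $2\Sigma_n$ to $S(w^t)$. Therefore
\begin{align*}
S(w^t)\preceq2\Sigma_n+\frac12S(w^{t-1})+5\zeta I ,
\end{align*}
and by induction $S(w^T)\preceq4\Sigma_n+10\zeta I+2^{-T}S(w^0)$. Finally,
\begin{align*}
\|S(w^0)\|_\op\le\|S(w^\circ)\|_\op\le2\|\Sigma_n\|_\op\le6\lambda_1+4\zeta .
\end{align*}
This proves the second claim. \qed

\subsection{Proof of Proposition \ref{p:sq}}
All constants in this subsection are absolute. We hide a direction of small variance among the first $k$ coordinates, and choose the outliers so that the first three moments do not reveal it.

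\paragraph{Step 1: the clean instances.}
Let $D=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. Let $v$ range over the unit sphere of the first $k$ coordinates, equipped with the uniform probability measure. Define
\begin{align*}
\Sigma_v=D^{1/2}\big(I-(1-\kappa^{-1})vv^\top\big)D^{1/2},\qquad\beta_v=\tau\sqrt\kappa\,D^{-1/2}v .
\end{align*}
The matrix $D-\Sigma_v$ is positive semidefinite of rank one, so $\Sigma_v$ is admissible by interlacing. Also $\Sigma_v\succeq\min\{\lambda_d,\lambda_k/\kappa\}I$ and $\|\beta_v\|_2^2\le\kappa\tau^2/\lambda_k$.

We work with $\tilde x=D^{-1/2}x$, which does not change the query model. Put $W=v^\top\tilde x\sim\mc N(0,1/\kappa)$ and $Z=\sqrt\kappa\,W$. Then $y=\tau Z+\xi$, and $\tilde x-Wv$ is standard Gaussian on $v^\perp$, independent of $(W,y)$. Given $y$, the variable $W$ has law $\mc N(b,s^2)$, where $s^2\le1/2$ and $b=b(y)$ is a centered Gaussian variable. By \eqref{eq:snr}, $\E b^2=\tau^2/(\kappa(\tau^2+\sigma^2))\le\eps/20$.

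\paragraph{Step 2: the outliers.}
Let $m=m(y)=\eps/2+8b^2+b^6$ and $\gamma=m/(1+m)$. Then $\E m\le\eps$ and $\eps/3\le\gamma<1$. We construct a law $\nu_y$ whose first three moments are
\begin{align*}
-\frac bm,\qquad\frac{1+m-b^2-s^2}m,\qquad-\frac{b^3+3bs^2}m .
\end{align*}
The square of the first is at most $1/(8\gamma)$. The second lies in $[1/(2\gamma),1/\gamma]$. The third is at most $2\gamma^{-1/2}$ in absolute value. So the required variance $V_2$ lies in $[3/(8\gamma),1/\gamma]$, and the required third central moment satisfies $|V_3|\le6\gamma^{-3/2}$.

The centered law on the two roots of $t^2-(V_3/V_2)t-V_2$ has variance $V_2$ and third moment $V_3$. Let $\nu_y$ be this law shifted by $-b/m$. Its atoms have absolute value at most $|b|/m+|V_3|/V_2+\sqrt{V_2}\le18\gamma^{-1/2}$. By construction,
\begin{align*}
A_y=(1-\gamma)\,\mc N(b,s^2)+\gamma\,\nu_y
\end{align*}
has the same first three moments as $\mc N(0,1)$.

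Let $\pi$ be the law with density $(1+m)/(1+\E m)$ relative to the clean law of $y$. Under $P_v$, draw $y\sim\pi$, then $W\sim A_y$, and an independent standard Gaussian vector on $v^\perp$. The measure $P_v$ dominates $(1+\E m)^{-1}\ge1-\eps$ times the clean law, so it is an allowed contamination. Under $P_0$, let $y\sim\pi$ and $\tilde x\sim\mc N(0,I)$ be independent.

\paragraph{Step 3: Hermite coefficients.}
Let $\mathsf H_j$ be the orthonormal Hermite polynomials, and define
\begin{align*}
\theta_j(y)=\int\mathsf H_j\,dA_y,\qquad\Phi(r)=\sum_{j\ge4}r^j\,\E_\pi\theta_j^2 .
\end{align*}
Note that $\theta_1=\theta_2=\theta_3=0$. For $0\le r<1$, Mehler's formula states that
\begin{align*}
\mc M(r,w):=\sum_{j\ge0}r^j\mathsf H_j(w)^2=(1-r^2)^{-1/2}\exp\Big(\frac{rw^2}{1+r}\Big).
\end{align*}
The coefficients are nonnegative. Hence, for $0<r_0<1$ and every integer $l\ge1$,
\begin{align}
\label{eq:tail}
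\sum_{j\ge l}r^j\mathsf H_j(w)^2\le(r/r_0)^l\,\mc M(\max\{r,r_0\},w).
\end{align}
Under the clean law, $\E e^{W^2/2}\le\sqrt2$. So \eqref{eq:tail} with $r_0=1/2$ gives, for $l\in\{1,4\}$,
\begin{align}
\label{eq:clean}
\sum_{j\ge l}r^j\,\E\mathsf H_j(W)^2\le Cr^l(1-r^2)^{-1/2}.
\end{align}
By Jensen's inequality,
\begin{align*}
\theta_j^2\le2(1-\gamma)\int\mathsf H_j^2\,d\mc N(b,s^2)+2\gamma^2\int\mathsf H_j^2\,d\nu_y .
\end{align*}
The measure $(1-\gamma)\pi$ is dominated by the clean law of $y$, so \eqref{eq:clean} controls the first term. For the second, use \eqref{eq:tail} with $l=4$, $r_0=\gamma/2$ and $w^2\le18^2/\gamma$. For each $y$, this bounds its contribution by $C\gamma^{-2}r^4e^{Cr/\gamma}(1-r^2)^{-1/2}$. Since $\gamma\ge\eps/3$,
\begin{align}
\label{eq:Phi}
\Phi(r)\le C_2\,\eps^{-2}r^4\,e^{C_2r/\eps}\,(1-r^2)^{-1/2}.
\end{align}

\paragraph{Step 4: mixtures are close to $P_0$.}
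Let $\mc S$ be a set of directions of measure at least $1/(20N)$, and let $P_{\mc S}$ be the average of $P_v$ over $\mc S$. We show that
\begin{align}
\label{eq:chi}
\chi^2(P_{\mc S},P_0)\le\E\,\Phi(|v^\top v'|)\le\frac1{2n},
\end{align}
where $v,v'$ are independent and uniform on $\mc S$.

We begin with the second inequality. Put $r_1=C_3\sqrt{(\log N)/k}$, where $C_3\ge1$ is a large constant and $C_0$ is then chosen large in terms of $C_3$. Since $\eps\ge n^{-1/2}$,
\begin{align*}
r_1^2\le\frac{C_3^2\,\eps}{C_0\sqrt n}\le\eps^2,\qquad\text{and hence}\qquad\Phi(r_1)\le\frac{CC_3^4}{C_0^2\,n}\le\frac1{4n}.
\end{align*}
For $r\ge r_1$, we have $C_2r/\eps\le C_2r^2/r_1^2\le kr^2/8$. For fixed $v$ and $v'$ uniform on the whole sphere, $v^\top v'$ has density at most $\sqrt k(1-r^2)^{(k-3)/2}$. Restricting $v'$ to $\mc S$ multiplies this bound by at most $20N$. Using \eqref{eq:Phi}, $\eps^{-2}\le n$ and $k\ge8$, the event $|v^\top v'|>r_1$ contributes at most
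\begin{align*}
CNn\int_{r_1}^1\sqrt k\,e^{-kr^2/8}\,dr\le CNn\,N^{-C_3^2/8}\le\frac1{4n}.
\end{align*}
The last step uses $N\ge n\ge4$. This proves the second inequality.

For the first inequality, fix $y$. The degree-$j$ Hermite component of $P_v(\cdot\mid y)$ is $\theta_j(y)\mathsf H_j(v^\top\tilde x)$. The Gaussian inner product of $\mathsf H_j(v^\top\tilde x)$ and $\mathsf H_j(v'^\top\tilde x)$ is $(v^\top v')^j$. So the squared nonconstant Hermite coefficients of $P_{\mc S}(\cdot\mid y)$ sum to $\sum_{j\ge4}\theta_j(y)^2\,\E(v^\top v')^j$. The $\pi$-mean of this sum is at most $\E\Phi(|v^\top v'|)<\infty$.

For almost every $y$, these coefficients therefore define a function in $L^2(\mc N(0,I))$. The signed measure with this density has the same moments as $P_{\mc S}(\cdot\mid y)$. Both have finite Laplace transforms, so they coincide. Parseval's identity gives \eqref{eq:chi}.

\paragraph{Step 5: the queries do not reveal $v$.}
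Fix a query with means $p_v$ under $P_v$ and $p_0$ under $P_0$. By \eqref{eq:chi} and Cauchy--Schwarz, each of the two sets
\begin{align*}
\Big\{v:\ \pm(p_v-p_0)>\sqrt{p_0(1-p_0)/(2n)}\Big\}
\end{align*}
has measure less than $1/(20N)$. Outside them, $\eta=|p_v-p_0|$ satisfies $\eta^2\le(p_v(1-p_v)+\eta)/(2n)$. This implies that $p_0$ is a valid $\mathrm{VSTAT}(n)$ answer for $P_v$.

Let the oracle answer $p_0$ whenever this is valid, and $p_v$ otherwise. Fix the internal randomness of the algorithm. Let $f$ be its output when every query is answered by its mean under $P_0$. By a union bound over the queries of this run, the algorithm outputs the same $f$ for all $v$ outside a set of measure $1/10$.

\paragraph{Step 6: a fixed predictor fails for most $v$.}
Let $g=\mathrm{sgn}f\in\{-1,1\}$, regarded as a function of $\tilde x$. Let $\E_v$ be expectation under the clean law with direction $v$. Then $\E_v[gZ]$ is the Gaussian inner product of $g$ and $\psi(v^\top\tilde x)$, where $\psi(w)$ is $\sqrt\kappa\,w$ times the density of $\mc N(0,1/\kappa)$ relative to $\mc N(0,1)$.

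The $j$th Hermite coefficient of $\psi$ is $\E[Z\mathsf H_j(W)]$. It vanishes for $j=0$, and its square is at most $\E\mathsf H_j(W)^2$. By \eqref{eq:clean}, the inner product of $\psi(v^\top\tilde x)$ and $\psi(v'^\top\tilde x)$ is at most $Cr(1-r^2)^{-1/2}$, where $r=|v^\top v'|$. For independent uniform $v,v'$, this bound has mean at most $C/\sqrt k$.

Let $\vartheta$ be the measure of $\{v:\E_v[gZ]\ge1/2\}$. Integrating over this set and applying Cauchy--Schwarz gives $(\vartheta/2)^2\le C/\sqrt k$. Thus $\vartheta\le1/10$ when $C_0$ is large. For every other $v$,
\begin{align*}
\E_v|f-\tau Z|\ge\frac\tau2\,\E_v\big[|Z|-gZ\big]\ge\frac\tau2(0.79-0.5)\ge\frac\tau7 .
\end{align*}
Since $x^\top\beta_v=\tau Z$, the squared error is then at least $\tau^2/49$. Together with Step 5, this happens for a set of directions of measure at least $4/5$, whatever the internal randomness. Averaging over that randomness yields one $v$ for which it happens with probability at least $4/5$. \qed

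\end{document}
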